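# Tracking Changing Thresholds in Censored Semi-Bandits: Each Reallocation Costs log* Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In censored semi-bandits, a learner divides a budget among $K$ arms, and an arm can incur a loss only if its share is below a hidden threshold. We let both the thresholds and the losses change arbitrarily. The benchmark is any sequence of allocations that leaves a fixed fraction of the budget unused. If the benchmark has loss $L$ and makes $S$ single-arm reallocations, our anytime algorithm has expected loss at most
$$(1+\varepsilon)\big(L+S\log^*\min\{K,S\}\big)+O(S).$$
The hidden constant depends only on $\varepsilon$ and the unused fraction. Tuning $\varepsilon$ gives regret $\tilde O(\sqrt{SL}+S)$, independent of the number of arms and of the horizon. The iterated logarithm is necessary, with leading constant one, even when the thresholds are fixed. It disappears when they are fixed and known.

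## 1. Introduction

A learner who allocates a resource usually hears about shortages but not about surpluses. Verma, Hanawal, Rajkumar and Sankaran [1, 2] model this situation as *Censored Semi-Bandits* (CSB). Each arm has a fixed unknown threshold, and its random loss is suppressed whenever its allocation reaches that threshold. Their algorithms search for the thresholds once and then solve a semi-bandit problem. In many applications, however, the search never ends.

**Example 1** (Patrolling). Hot spots appear and fade. A quiet region may be quiet because of the patrol, or because the offenders have left.

**Example 2** (Memory allocation). A process fails when its memory is below its current need. The absence of failures does not show that the need has dropped.

**Example 3** (Power allocation). The power needed on a channel changes as users move, and a successful transmission does not reveal how much was wasted.

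In each case the learner has to withdraw resources without evidence that it is safe to do so. The authors of [2] point out that their anytime algorithms cannot undo an over-allocation, and they leave adversarial environments and continuous losses open. We ask the question behind these issues: *how many losses does it cost to follow one change?*

We compare the learner with a benchmark that has loss $L$ and makes $S$ reallocations, each of which gives a new positive amount to one arm. Our contributions are as follows.

- In Section 3, we show that a reallocation costs $O(1)$ losses when the thresholds are fixed and known.
- In Section 4, we show that it costs at most $(1+\varepsilon)\log^*\min\{K,S\}+O(1)$ losses when the thresholds are unknown and change adversarially (Theorem 1). This gives regret $\tilde O(\sqrt{SL}+S)$, also for arbitrary nonincreasing loss functions.
- We prove that every learner can be made to pay $\log^*\min\{K,S\}-O(1)$ losses per reallocation (Theorem 2). This holds even if the benchmark has no loss and only a small constant fraction of the budget. For $S\le K$, it holds with fixed thresholds.

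### 1.1 Related Work

Resource allocation with semi-bandit feedback was studied by Lattimore et al. [3]. Recent censored models include those of Bachoc et al. [4], with known response curves, and Montanari et al. [5], with parametric random thresholds. Like [1, 2], these models are stationary. Our bounds do not replace the logarithmic gap-dependent bounds available in that case.

Tracking a changing benchmark goes back to Herbster and Warmuth [6] and, for bandits, to Auer et al. [7]. The bounds for nonstationary semi-bandits in [8, 9] are polynomial in the number of arms and the horizon. The closest learning results are the small-loss bounds of Allenberg et al. [10], Neu [11], and Lykouris et al. [12]. The last of these also treats shifting benchmarks. Its semi-bandit regret is $\tilde O(\sqrt{dL})$ against a fixed benchmark, where the number $d$ of base actions would be at least $K$ here.

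We borrow the idea of not playing low-weight actions from [10, 12]. Our update is of the Prod type [13], and our regularizer is the shifted entropy used in [14]. The new ingredients are a way to trim the weights of all arms under a hard budget, and a reserve that finds the scale of each arm's need.

Giving the benchmark a smaller budget is standard in caching [15, 16], where it yields size-independent competitive ratios for known file sizes. Levy et al. [17] study paging with unknown weights. Iterated logarithms have appeared as bounds on the number of reallocations that an algorithm itself makes in scheduling [18] and fair division [19]. In our problem the learner reallocates for free, and the cost comes from what it does not know.

## 2. Problem Setting

There are $K$ arms and one unit of divisible resource per round. An allocation $a\in[0,1]^K$ is feasible if $\sum_i a_i\le1$.

> **CSB problem with changing thresholds.** In round $t$:
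> 1. The **environment** chooses $X_{t,i}\in\{0,1\}$ and $\theta_{t,i}\in[0,\infty]$ for every arm, possibly depending on earlier rounds. Write $f_{t,i}(a)=X_{t,i}\mathbf 1\{a<\theta_{t,i}\}$.
> 2. The **learner** chooses a feasible allocation $a_t$, possibly at random.
> 3. The learner observes and incurs $Y_{t,i}=f_{t,i}(a_{t,i})$ for every arm.

The learner's total loss is $N=\sum_{t\le T}\sum_iY_{t,i}$. The model of [2] is the case of constant thresholds and IID vectors $X_t$.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Since $\log^*(2x)\le\log^*x+1$,
$$\log^*(\kappa x)\le\log^*x+\lceil\log_2\kappa\rceil\le\log^*x+\kappa\qquad(\kappa\ge1).\tag{1}$$

### 2.1 Benchmarks

**Definition 1.** A *benchmark with slack $\rho$* is a deterministic sequence of allocations $b_1,\dots,b_T$ with $\sum_ib_{t,i}\le1-\rho$ for all $t$. With $b_0=0$, its loss and its number of reallocations are
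$$L=\mathbb E\sum_{t,i}f_{t,i}(b_{t,i}),\qquad S=\#\{(t,i):b_{t,i}\ne b_{t-1,i},\ b_{t,i}>0\}.$$

Our upper bounds hold for all benchmarks at once. Against an oblivious environment, the benchmark may therefore be chosen in hindsight. The slack plays the role of the leftover resource in [2]. Without it, regret can be linear even in the stationary model [4, Appendix A].

Throughout, $\varepsilon,\rho\in(0,1/2]$, and
$$\alpha=\varepsilon/8,\qquad B=\rho/4,\qquad \ell=\log^*\min\{K,S\}.$$

## 3. CSB Problems with Known Thresholds

When $\theta_i$ is known, the only useful amounts for arm $i$ are $0$ and $\theta_i$. We solve a more general problem, which we need again in Section 4.

A *menu* $m$ is a set of at most $n$ allocation levels, including $0$, attached to one arm. An arm may have many menus. In each round at most one menu per arm is *open*, and each arm has a base amount $g_{t,i}\ge0$, with $\sum_ig_{t,i}\le B$. The open menus and base amounts are determined by the past.

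Let $Z_t$ be the set of ways to choose one level from each open menu with total at most $1-2B$. Let $P_t$ be the convex hull of the indicator vectors of these choices.

### 3.1 Algorithm: Trim

Set $\eta=\alpha B/(8n)$ and $\sigma=\alpha\eta$. Each level $v$ of each menu $m$ has a weight $x_{m,v}$, initially $\mathbf 1\{v=0\}$. Define the Bregman divergence
$$\Phi(x',x)=\sum_{m,v}\Big[(x'_{m,v}+\sigma)\ln\frac{x'_{m,v}+\sigma}{x_{m,v}+\sigma}-x'_{m,v}+x_{m,v}\Big].$$

> **Trim.** In round $t$:
> 1. Replace the weights of the open menus by the minimizer of $\Phi(\cdot,x)$ over $P_t$. Put $y_{m,v}=\max\{x_{m,v}-2\eta,0\}$.
> 2. Draw $z\in Z_t$ with marginals $x$. For each open menu, keep $z_m$ with probability $y_{m,z_m}/x_{m,z_m}$. Otherwise replace it by a fresh level, drawn independently with probabilities proportional to $y_m$. If the fresh levels sum to more than $B$, repeat this step.
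> 3. Give arm $i$ the amount $\max\{g_{t,i},z_m\}$ if it has an open menu $m$, and $g_{t,i}$ otherwise.
> 4. For each open menu whose arm incurs a loss, subtract $\eta$ from $x_{m,z_m}$.

### 3.2 Analysis of Trim

Step 2 plays low-weight levels less often than their weights suggest. The first lemma shows that this can be done for all arms together, at a cost independent of $K$. All missing proofs are in the Appendix.

**Lemma 1.** The allocation is always feasible. Given the past, $\mathbb P(z_m=v)\le(1+\alpha)y_{m,v}$.

In particular, only weights above $2\eta$ are updated, so all weights stay in $[0,1]$.

A *target* is a deterministic choice of a level $u_{t,m}$ for every round and every menu, with $u_{0,m}=0$, whose restriction to the open menus always lies in $Z_t$. If arm $i$ has an open menu $m$ and $z_m=u_{t,m}$, let $W_{t,i}=Y_{t,i}/(x_{m,z_m}-\eta)$, using the weights after Step 1. Otherwise let $W_{t,i}=0$.

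**Lemma 2.** Suppose that $u_{t,m}\ne u_{t-1,m}$ for $J<\infty$ pairs $(t,m)$. Let $N_{\rm open}$ be the number of losses incurred by arms while they have an open menu. On every run,
$$(1-\alpha)N_{\rm open}\le\sum_{t,i}W_{t,i}+\frac{J\ln(1+1/\sigma)}{\eta}.$$
Moreover $W_{t,i}\le Y_{t,i}/\eta$. If arm $i$ has an open menu $m$, then
$$\mathbb E[W_{t,i}\mid\text{past},f_t]\le(1+\alpha)f_{t,i}(\max\{g_{t,i},u_{t,m}\}).$$

**Proposition 1.** If the thresholds are fixed and known, then Trim with menus $\{0,\theta_i\}\cap[0,1]$ satisfies, for every benchmark with slack $\rho$,
$$\mathbb E[N]\le(1+\varepsilon)L+O\Big(\frac{S}{\varepsilon\rho}\log\frac1{\varepsilon\rho}\Big).$$

## 4. CSB Problems with Unknown and Changing Thresholds

An unknown need may lie at any of about $\log K$ relevant scales, and the cost of Trim grows with the menu size. We therefore use a small part of the budget to locate the scale, and offer each arm only the levels near it.

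### 4.1 The Reserve

The reserve determines the base amounts $g_{t,i}$. After each loss it gives the arm a grant that decays on an internal clock. The shape of the grant is
$$\varphi(s)=\frac1{s(1+\ln^2s)},\qquad\varphi(0)=\infty.$$
This function is decreasing, because its reciprocal has derivative $(1+\ln s)^2$. Its integral over $(0,\infty)$ is $\pi$.

> **Reserve.** Start the clock at $\tau_0=0$.
> 1. An arm has base amount $0$ up to and including the round of its first loss. If it is the $d$-th arm to incur a loss (ties broken by index), it then gets a permanent *floor* $B/(4d^2)$.
> 2. Each later loss of arm $i$, in round $s$, creates a *grant* for that arm. Its value at clock time $\tau\ge\tau_s$ is $g_{s,i}\,\varphi\big(g_{s,i}(\tau-\tau_s)\big)$.
> 3. At the start of round $t$, let $\tau_t$ be the smallest $\tau\ge\tau_{t-1}$ at which the existing grants sum to at most $B/2$. Set $g_{t,i}$ to the floor of arm $i$ plus its grants at time $\tau_t$.

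Suppose an arm needs $q$ and incurs a loss with base amount $q/z$, where $z$ is large. For the next $1/q$ units of clock time, its grant is at least of order $q/\ln^2z$. Each loss in quick succession thus replaces the shortfall $z$ by $O(\ln^2z)$. This is the source of the iterated logarithm.

When $g_{t,i}>0$, the *scale* of arm $i$ is $k_{t,i}=\lfloor\log_2g_{t,i}\rfloor$. Let $D$ be the number of arms that incur a loss by round $T$, or $1$ if there are none. Put $\lambda=\log^*(4D/\sqrt B)$.

**Lemma 3.** The following hold for every sequence of losses.

(a) $\sum_ig_{t,i}\le B$ for all $t$, and $\tau_T\le2\pi N/B$.

(b) Let $q\in(0,1]$ and $t'\le t''\le T$. An arm $i$ incurs at most $\lambda+256\,q(\tau_{t''}-\tau_{t'})$ losses in rounds $t\in[t',t'']$ with $g_{t,i}<q$.

(c) Two losses of one arm at the same scale $k$ are at least $2^{-k}/64$ apart on the clock.

### 4.2 Algorithm: CSB-Track

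Let $w$ be the least positive integer with
$$2^w/w\ge2^{22}/(\alpha^2\rho^3).\tag{2}$$
Then $w=O(\log(1/(\varepsilon\rho)))$. Put $M=\lceil w/\alpha\rceil$ and $G=\{(1+\rho/2)^{-j}:j=0,1,\dots\}$.

For each arm $i$ and each integer $k$, create a menu $(i,k)$ with levels
$$V_k=\{0\}\cup\big(G\cap(2^k,2^{k+w}]\big).$$
It has at most $2+2w/\rho$ levels. We take $n=4w/\rho$, so that $\eta=\alpha\rho^2/(128w)$.

> **CSB-Track.** Input: $\varepsilon,\rho$. In round $t$:
> 1. Obtain the base amounts $g_{t,i}$ from the reserve.
> 2. Open menu $(i,k)$ if and only if $k_{t,i}=k$ and at least one of the last $M$ losses of arm $i$ occurred at scale $k$.
> 3. Run one round of Trim, and report all losses to the reserve.

Step 2 hides from Trim most of the losses incurred while the reserve searches for a new scale. This is what gives the sharp leading constant below.

### 4.3 Analysis of CSB-Track

**Theorem 1.** There is an absolute constant $C$ such that, for every $K$, every $T$, every environment and every benchmark with slack $\rho$, CSB-Track satisfies
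$$\mathbb E[N]\le(1+\varepsilon)(L+S\ell)+C\,S\,\frac{1+\min\{\ell,1/\varepsilon\}}{\varepsilon\rho^2}\log^3\frac1{\varepsilon\rho},$$
where $\ell=\log^*\min\{K,S\}$.

For fixed $\varepsilon$ and $\rho$, the last term is $O(S)$. The algorithm does not need to know $T$, $L$ or $S$. If $L$ and $S\ge1$ are known, the choice $\varepsilon=\min\{1/2,\rho^{-1}\sqrt{S(1+\ell)/L}\}$ gives the next bound. Known upper bounds can be used in place of $L$ and $S$.

**Corollary 1.** With this choice of $\varepsilon$,
$$\mathbb E[N]-L=O\left(\Big(\frac{\sqrt{(1+\ell)SL}}{\rho}+\frac{(1+\ell)S}{\rho^2}\Big)\log^3\Big(\frac2\rho+\frac LS\Big)\right).$$

**Corollary 2.** Theorem 1 and Corollary 1 also hold for arbitrary nonincreasing loss functions $f_{t,i}:[0,1]\to[0,1]$, when the learner observes only $f_{t,i}(a_{t,i})$.

To see this, give the algorithm the bits $\mathbf 1\{U_{t,i}<f_{t,i}(a_{t,i})\}$, where the $U_{t,i}$ are independent and uniform on $[0,1]$. The map $a\mapsto\mathbf 1\{U_{t,i}<f_{t,i}(a)\}$ is binary and nonincreasing, which is all that the proofs use. Its mean is $f_{t,i}(a)$.

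### 4.4 Lower Bounds

**Theorem 2.** There is an absolute constant $c$ with the following property. For all $K,S\ge1$, all $\beta\in(0,1]$ and every learner, there are an oblivious environment and a benchmark such that
$$\mathbb E[N]\ge S\big(\log^*\min\{K,S\}-\log^*(1/\beta)-c\big).$$
The benchmark has $L=0$, makes at most $S$ reallocations, and uses at most $\beta$ units of resource per round. If $S\le K$, the thresholds can be taken constant in time. With changing thresholds, the bound holds even if the functions $f_{t,i}$ are revealed after each round.

Thus any guarantee of the form $\mathbb E[N]\le c_1L+c_2S$ needs $c_2\ge\log^*K-O(1)$, however large $c_1$ is. Table 1 summarizes the results.

| Thresholds | Upper bound | Lower bound |
|---|---|---|
| Fixed and known | $O(1)$ | – |
| Fixed and unknown, $S\le K$ | $(1+\varepsilon)\log^*S+O(1)$ | $\log^*S-O(1)$ |
| Changing, with censored or full feedback | $(1+\varepsilon)\ell+O(1)$ | $\ell-O(1)$ |

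*Table 1: Losses per reallocation beyond $(1+\varepsilon)L$, for fixed $\varepsilon$ and $\rho$.*

The rate $\sqrt{SL}$ and a polynomial dependence on $1/\rho$ are also unavoidable, by standard arguments.

**Proposition 2.** Fix any learner, even one that knows the thresholds.

(a) Let $K=2$, $\rho\le1/3$, and let $S$ divide $T$. Some environment and some benchmark with at most $S$ reallocations give $L\le T$ and $\mathbb E[N]-L=\Omega(\sqrt{ST})$.

(b) Let $K=k+1\ge2$ and $\rho=1/(2k+1)$. For every $p\ge k$, some environment and some benchmark with at most $2p$ reallocations give $L=0$ and $\mathbb E[N]\ge p/(6\rho)$.

**Computational complexity.** In the budget constraint defining $Z_t$, each level may be rounded up to a multiple of $\rho^2/(2K)$. The proofs are unaffected, because the targets in the proof of Theorem 1 leave $\rho^2/2$ unused. The choices in $Z_t$ then correspond to paths in a layered graph with $O(K^2/\rho^2)$ nodes. The projection becomes a convex program of polynomial size over flows, and the first draw in Step 2 of Trim is a random walk along the flow. Our analysis assumes that the projection and the clock are computed exactly.

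## 5. Conclusion and Future Extensions

One bit per arm and round is enough to track arbitrarily changing resource needs. Each reallocation of the benchmark costs about $\log^*\min\{K,S\}$ losses, and no learner can do better.

We have not determined the optimal power of $1/\rho$, which lies between one and two. Corollary 1 requires tuning, and it remains open whether the same regret is possible without knowing $S$. It would also be interesting to treat the reward version of CSB, where a shortage produces no signal.

## Appendix

### Missing proofs from Section 3

**Proof of Lemma 1.** The kept levels sum to at most $1-2B$. The fresh levels and the base amounts each sum to at most $B$. Hence the allocation is feasible.

Let $\delta=2n\eta=\alpha B/4$ and $s_m=\sum_vy_{m,v}\in[1-\delta,1]$. In a single attempt of Step 2, menu $m$ ends at level $v$ with probability
$$y_{m,v}+(1-s_m)\frac{y_{m,v}}{s_m}=\frac{y_{m,v}}{s_m}\le\frac{y_{m,v}}{1-\delta}.$$
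Since $\sum_{m,v}v\,x_{m,v}\le1$, the fresh levels have expected sum
$$\sum_m\frac{1-s_m}{s_m}\sum_vv\,y_{m,v}\le\frac\delta{1-\delta}.$$
By Markov's inequality, an attempt is rejected with probability at most $\delta/((1-\delta)B)$. Conditioning on acceptance gives
$$\mathbb P(z_m=v)\le\frac{y_{m,v}}{1-\delta-\delta/B}\le\frac{y_{m,v}}{1-\alpha/2}\le(1+\alpha)y_{m,v}.\qquad\square$$

**Proof of Lemma 2.** Identify the target with its indicator vector $u$, and consider the potential $\Phi(u,x)$ over all menus. It starts at zero, is nonnegative, and has finitely many nonzero terms. It changes in three ways.

First, the target of a menu may move from $v$ to $v'$. The potential then changes by
$$\ln\frac{x_{m,v}+\sigma}{x_{m,v'}+\sigma}\le\ln(1+1/\sigma).$$

Second, Step 1 projects onto a convex set that contains the target of the open menus. By the Pythagorean inequality for Bregman projections, the potential does not increase.

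Third, Step 4 lowers a weight $x>2\eta$ by $\eta$. If $\chi\in\{0,1\}$ is the corresponding coordinate of the target, the potential changes by
$$(\chi+\sigma)\ln\frac{x+\sigma}{x+\sigma-\eta}-\eta\le\frac{(\chi+\sigma)\eta}{x-\eta}-\eta\le\eta\Big(\frac\chi{x-\eta}-(1-\alpha)\Big).$$

Summing these changes proves the first claim. The second follows from $x-\eta>\eta$. For the third, a target level of weight $x\le2\eta$ is never drawn. One of weight $x>2\eta$ is drawn with probability at most $(1+\alpha)(x-\eta)$, by Lemma 1. When it is drawn, $Y_{t,i}=f_{t,i}(\max\{g_{t,i},u_{t,m}\})$. $\square$

**Proof of Proposition 1.** Keep all menus open, and take $g_{t,i}=0$ and $n=2$. Let the target of arm $i$ be $\theta_i$ when $b_{t,i}\ge\theta_i$, and $0$ otherwise. This target has the same loss as the benchmark, and $J\le2S$. Lemma 2 gives
$$(1-\alpha)\mathbb E[N]\le(1+\alpha)L+2S\ln(1+1/\sigma)/\eta.$$
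Substituting $\eta=\alpha\rho/64$ completes the proof. $\square$

### Missing proofs from Section 4

**Proof of Lemma 3.** (a) The floors sum to less than $B/2$, and the grants sum to at most $B/2$. While the clock advances, the existing grants sum to more than $B/2$. There are at most $N$ grants, and each has integral $\pi$. Hence $\tau_TB/2\le\pi N$.

(b) At most one of the counted losses has base amount zero. Let the others occur in rounds $t_1<\dots<t_r$. Since $\lambda\ge1$, we may assume $r\ge1$. Put
$$z_j=q/g_{t_j,i}>1,\qquad v_j=2\sqrt{z_j}>2,\qquad c_j=q(\tau_{t_{j+1}}-\tau_{t_j})>0.$$
The grant created in round $t_j$ gives $g_{t_{j+1},i}\ge g_{t_j,i}\,\varphi(c_j/z_j)$. Equivalently,
$$z_{j+1}\le c_j\big(1+\ln^2(z_j/c_j)\big).$$
We have $1+\ln z_j\le\ln4\cdot\log_2v_j$ and $\log_2v_j>1$. Therefore
$$v_{j+1}\le2\sqrt{c_j}\,(1+\ln z_j+|\ln c_j|)\le\kappa(c_j)\log_2v_j,$$
where $\kappa(c)=2\sqrt c\,(\ln4+|\ln c|)$.

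The function $\kappa$ increases on $(0,2^{-8}]$, and $\kappa(2^{-8})<1$. The ratio $\kappa(c)/c$ decreases on $(0,1]$ and is at most $3$ for $c\ge1$. Thus $\kappa(c)\le\max\{1,256c\}$, and (1) gives
$$\log^*v_{j+1}\le\log^*v_j-1+256c_j.$$
The floor ensures $v_1\le4D/\sqrt B$, while $\log^*v_r\ge2$. Summing over $j<r$ gives $r+1\le\lambda+256q(\tau_{t''}-\tau_{t'})$.

(c) Let the two losses occur in rounds $s<t$. Then
$$g_{s,i}\,\varphi\big(g_{s,i}(\tau_t-\tau_s)\big)\le g_{t,i}<2g_{s,i}.$$
Since $\varphi(1/32)>2$, we get $g_{s,i}(\tau_t-\tau_s)>1/32$. The claim follows from $g_{s,i}<2^{k+1}$. $\square$

**Proof of Theorem 1.**

*Step 1: the target.* Round each positive $b_{t,i}$ up to the nearest $\bar b_{t,i}\in G$, and leave zeros unchanged. Then
$$\sum_i\bar b_{t,i}\le(1-\rho)(1+\rho/2)=1-2B-\rho^2/2.$$
Let the target of menu $(i,k)$ be $\bar b_{t,i}$ if this level belongs to $V_k$, and $0$ otherwise. This is a valid target whichever menus are open. Each element of $G$ belongs to exactly $w$ of the sets $V_k$, so $J\le2wS$. By (2), $\ln(1+1/\sigma)\le w$.

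*Step 2: classifying the losses.* Write $k=k_{t,i}$. We call a pair $(t,i)$

- *covered* if $\bar b_{t,i}=0$, or if $g_{t,i}>0$ and $\bar b_{t,i}\le2^k$;
- *in range* if $g_{t,i}>0$ and $2^k<\bar b_{t,i}\le2^{k+w}$;
- *out of range* otherwise, in which case $g_{t,i}<2^{1-w}\bar b_{t,i}$.

We call the pair *open* if arm $i$ has an open menu in round $t$, and *closed* otherwise. All these properties are determined by the past.

For an open pair that is covered or in range, $\max\{g_{t,i},u_{t,m}\}\ge b_{t,i}$. By Lemma 2, the conditional mean of $W_{t,i}$ is at most $(1+\alpha)f_{t,i}(b_{t,i})$. For a closed covered pair, $Y_{t,i}\le f_{t,i}(b_{t,i})$.

It remains to count three kinds of losses. Let $N_1$ count those at closed in-range pairs, $N_2$ those at closed out-of-range pairs, and $N_3$ those at open out-of-range pairs. Add the closed losses to the inequality of Lemma 2, and use $W_{t,i}\le Y_{t,i}/\eta$ for the third kind. This gives
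$$(1-\alpha)\mathbb E[N]\le(1+\alpha)L+\frac{2w^2S}\eta+\mathbb E\Big[N_1+N_2+\frac{N_3}\eta\Big].\tag{3}$$
If $S=0$, every pair is covered and the theorem follows. Assume $S\ge1$.

*Step 3: counting within segments.* A *segment* is an arm together with a maximal interval of rounds on which its benchmark allocation is a positive constant. There are $S$ segments, and every pair that is not covered lies in one of them.

For a segment $e$, let $\bar b_e$ be its rounded level, and put $q_e=2^{1-w}\bar b_e$. Let $\Delta_e$ be the clock time between its first and last rounds. Since $\sum_i\bar b_{t,i}\le1$ in every round, Lemma 3(a) gives
$$A:=\sum_eq_e\Delta_e\le2^{1-w}\tau_T\le4\pi\,2^{-w}N/B.\tag{4}$$

Two closed losses of an arm at the same scale are separated by at least $M$ other losses of that arm. Each segment has $w$ in-range scales. Hence
$$N_1\le wS+wN/M\le wS+\alpha N.\tag{5}$$

By Lemma 3(b), segment $e$ contains at most $\lambda+256q_e\Delta_e$ out-of-range losses. Hence
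$$N_2\le\lambda S+256A.\tag{6}$$

The open out-of-range losses in $e$ also obey a second bound. Suppose that such a loss is the first loss of the segment at its scale. Its menu was then opened by a loss that precedes the segment, so it is among the first $M$ losses of the segment. By Lemma 3(c), the other open out-of-range losses number at most
$$\sum_{k:\,2^{k+1}<q_e}64\cdot2^k\Delta_e\le64q_e\Delta_e.$$
Taking the better of the two bounds in each segment gives
$$N_3\le S\min\{M,\lambda\}+256A.\tag{7}$$

*Step 4: collecting terms.* We have $D\le\min\{K,S\}\max\{1,N/S\}$. Also $\log_2\max\{1,x\}\le w+2^{-w}x$ for $x\ge0$, and (2) implies $1+\log_2(4/\sqrt B)\le w$. By (1),
$$\lambda\le\ell+2w+2^{-w}N/S.$$
Substitute this bound and (4) into (6) and (7). In the resulting bound on $N_2+N_3/\eta$, the coefficient of $N$ is at most
$$\frac{2^{-w}}\eta\Big(2+\frac{2048\pi}B\Big)\le\frac{2^{13-w}}{B\eta}=\frac{2^{22-w}w}{\alpha\rho^3}\le\alpha,$$
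where the last step is (2). Together with (3) and (5), this yields
$$(1-3\alpha)\mathbb E[N]\le(1+\alpha)L+S\ell+S\Big(3w+\frac{\min\{M,\ell\}+2w+2w^2}\eta\Big).$$
Finally, $(1+\alpha)/(1-3\alpha)\le1+\varepsilon$, $M=O(w/\varepsilon)$ and $1/\eta=O(w/(\varepsilon\rho^2))$. The theorem follows. $\square$

**Proof of Theorem 2.** We first treat $S=K$, with horizon $2K$.

*Step 1: the construction.* Put $H_1=\lceil(18/\beta)^3\rceil$ and $H_{l+1}=2^{6H_l}$. Let $r\ge0$ be the number of indices $l$ with $H_l\le\frac18\log_2K$. Since $12H_{l+1}\le2^{12H_l}$, we have $\log^*H_{r+1}\le r+\log^*(12H_1)$. As $H_{r+1}>\frac18\log_2K$, it follows that
$$r\ge\log^*K-\log^*(1/\beta)-O(1).$$
It suffices to force an expected loss of $K(r-2)$, and we may assume $r\ge1$.

For $j\le r$, let $\nu_j=H_{r+1-j}$ and $R_j=\sum_{l>j}\nu_l$. We have $R_r=0$, and $R_j\le2\nu_{j+1}$ for $j<r$. Thus $2^{R_j}\le\nu_j^{1/3}$ for all $j$.

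Generate each arm $i$ independently, as follows. Start from $e_0=\lfloor\frac12\log_2K\rfloor$. For $j=1,\dots,r$, draw $e_j-e_{j-1}$ uniformly from $\{1,\dots,\nu_j\}$, and then draw an integer $s_j$ uniformly from $[2^{e_j},2^{e_j+1})$. Then $s_1<\dots<s_r\le K$.

Set $X_{t,i}=1$ exactly in the rounds $i+s_1,\dots,i+s_r$, which we call *attacks*. The threshold is $\theta_i=\beta2^{-e_r-2}$. The benchmark gives $\theta_i$ to arm $i$ in the rounds $i<t\le i+s_r$, and $0$ otherwise. It has no loss and makes $K$ reallocations.

*Step 2: the benchmark's budget.* The arms are identically distributed up to a shift in time. In every round, therefore,
$$\mathbb E\sum_ib_{t,i}\le\sum_{s\ge1}\mathbb E\big[\theta_1\mathbf 1\{s\le s_r\}\big]=\mathbb E[\theta_1s_r]\le\beta/2,$$
where $s_r$ refers to arm $1$. The summands $b_{t,i}$ are independent and at most $\beta/(4\sqrt K)$. By the Chernoff bound, the benchmark exceeds $\beta$ in some round with probability at most $2Ke^{-2\sqrt K/3}$. This is at most $1/K$, because $K\ge2^{8H_1}$.

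*Step 3: the learner misses almost every attack.* Put $\vartheta_j=\beta2^{-e_j-R_j-2}\le\theta_i$. Say that the $j$-th attack on arm $i$ is *met* if the arm receives at least $\vartheta_j$ in that round. An attack that is not met causes a loss. Let $E_{i,j}$ be the event that the first attack met on arm $i$ is the $j$-th.

Let $\mathcal G$ consist of the learner's random bits, all data of the other arms, and $s_1,\dots,s_{j-1}$ for arm $i$. Consider the *reference run*, in which arm $i$ has only its first $j-1$ attacks and each of them causes a loss. This run is determined by $\mathcal G$. Let $\bar a(s)$ be its allocation to arm $i$ in round $i+s$, and let $F$ be the event that it meets none of these attacks.

We have $E_{i,j}\subseteq F$. On $F$, the actual allocations agree with the reference run through round $i+s_j$. Consequently,
$$\mathbf 1_F\sum_s\bar a(s)\,\mathbb P(s_j\ge s\mid\mathcal G)\le\mathbb E\Big[\sum_ta_{t,i}\,\Big|\,\mathcal G\Big].\tag{8}$$

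Put $\delta=\nu_j^{-1/3}$. The values $s$ with $\mathbb P(s_j\ge s\mid\mathcal G)<\delta$ have total conditional probability at most $\delta$. Any other possible value $s\in[2^e,2^{e+1})$ has conditional probability $2^{-e}\delta^3$. Meeting an attack at that value requires $\bar a(s)\ge\beta\delta2^{-e}/4$. Its contribution to $\mathbb P(E_{i,j}\mid\mathcal G)$ is therefore at most
$$\mathbf 1_F\frac{4\delta^2}\beta\bar a(s)\le\mathbf 1_F\frac{4\delta}\beta\bar a(s)\,\mathbb P(s_j\ge s\mid\mathcal G).$$

Apply (8), take expectations and sum over the arms. The learner allocates at most $2K$ units in total, so
$$\sum_i\mathbb P(E_{i,j})\le K\delta+\frac{8K\delta}\beta\le\frac{9K}{\beta\nu_j^{1/3}}.$$
On $E_{i,j}$, at most $r-j+1$ attacks on arm $i$ fail to cause a loss. Since $H_{l+1}\ge64H_l$, the expected number of attacks that cause no loss is at most
$$\frac{9K}\beta\sum_{l\ge1}l\,H_l^{-1/3}\le\frac{18K}{\beta H_1^{1/3}}\le K.$$

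Thus $\mathbb E[N]\ge K(r-1)$. Now condition the construction on the event that the benchmark respects its budget. Since $N\le Kr$, Step 2 shows that the conditional expected loss is at least $K(r-1)-r\ge K(r-2)$.

*Step 4: the remaining cases.* If $S<K$, use only $S$ arms. If $S>K$, write $S$ as a sum of integers in $[K/4,K]$, and run independent conditioned constructions with these numbers of arms one after another. The bound applies to each part given the earlier parts, and $\log^*(K/4)\ge\log^*K-2$. In all cases, averaging yields a deterministic environment.

For the full-feedback claim, use the threshold $\vartheta_j$ in the $j$-th attack. Since $\vartheta_j$ is determined by $j$ and $s_j$, all revealed functions are determined by the past attack times. The reference run is again determined by $\mathcal G$, and the rest of the argument is unchanged. $\square$

**Proof of Proposition 2.** (a) Let both thresholds equal $2/3$. In each round, attack one arm chosen by a fair coin. The learner protects at most one arm, so its expected loss is at least $T/2$. Split time into $S$ equal blocks, and in each block let the benchmark protect the arm attacked more often. By the mean absolute deviation of a binomial variable, the benchmark's expected loss is $T/2-\Omega(S\sqrt{T/S})$. Averaging gives a deterministic environment.

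(b) Let all thresholds equal $2/(2k+1)$. The benchmark can protect $k$ arms, and the learner cannot protect $k+1$. Run $p$ phases of $k$ rounds each. In each phase, spare one uniformly random arm and attack all the others in every round. The benchmark that protects the attacked arms has no loss and makes at most $k+p\le2p$ reallocations.

Fix a phase, the earlier history and the learner's random bits. Consider the run of this phase in which every arm is attacked. Rank the arms by the first round in which they are unprotected, breaking ties by index and placing arms that are always protected last.

Let the spared arm have rank $s$. The actual allocations agree with this run through the first round in which the spared arm is unprotected. If that round exists, the $s-1$ earlier arms have each incurred a loss by its end. Otherwise the learner incurs at least $k\ge s-1$ losses. Since $s$ is uniform on $\{1,\dots,k+1\}$, each phase costs at least $k/2\ge1/(6\rho)$ in expectation. Averaging completes the proof. $\square$

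## References

[1] A. Verma, M. K. Hanawal, A. Rajkumar, R. Sankaran. Censored semi-bandits: A framework for resource allocation with censored feedback. NeurIPS, 2019.

[2] A. Verma, M. K. Hanawal, A. Rajkumar, R. Sankaran. Censored semi-bandits for resource allocation. arXiv:2104.05781, 2021.

[3] T. Lattimore, K. Crammer, C. Szepesvári. Optimal resource allocation with semi-bandit feedback. UAI, 2014.

[4] F. Bachoc, N. Cesa-Bianchi, T. Cesari, R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.

[5] G. Montanari, C. Fiegel, C. Pla, A. Saha, V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.

[6] M. Herbster, M. K. Warmuth. Tracking the best expert. Machine Learning, 1998.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

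[8] W. Chen, L. Wang, H. Zhao, K. Zheng. Combinatorial semi-bandit in the non-stationary environment. arXiv:2002.03580, 2020.

[9] W. C. Cheung, D. Simchi-Levi, R. Zhu. Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461, 2019.

[10] C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

[11] G. Neu. First-order regret bounds for combinatorial semi-bandits. COLT, 2015.

[12] T. Lykouris, K. Sridharan, É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018; arXiv:1711.03639.

[13] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[14] N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. COLT, 2012.

[15] D. D. Sleator, R. E. Tarjan. Amortized efficiency of list update and paging rules. Communications of the ACM, 1985.

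[16] N. E. Young. On-line file caching. Algorithmica, 2002.

[17] O. Levy, N. Touitou, A. Rosenberg. Online weighted paging with unknown weights. arXiv:2410.21266, 2024.

[18] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, S. Gilbert. Reallocation problems in scheduling. SPAA, 2013.

[19] S. Im, B. Moseley, K. Munagala, K. Pruhs. Dynamic weighted fairness with minimal disruptions. SIGMETRICS, 2020.
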